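# The Worst-Case Total Rate for Compressing Vector-Linear Functions with Encoders of Bounded Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed source coding model of Guang, Sun and Zhang, a decoder computes with zero error $r$ independent linear combinations of $s$ sources over a finite field. We ask which such function is the hardest to compress when every encoder covers at most $t$ sources.

When the connectivity, the number of encoders and the block length are unrestricted, we prove that the worst-case total rate is exactly
$$\max\Big\{r,\ r-1+\frac{s-r+1}{t}\Big\}$$
over every finite field. The converse holds for nonlinear codes, and an explicit linear code meets it. A hardest function consists of $r-1$ individual sources and the sum of the others. In contrast, linear one-shot codes need total rate at least $rs/(r+t-1)$ for almost every function over a large field. Coding across shots therefore gains a factor of order $\sqrt s$ for suitable $r$ and $t$, and never more.

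We also treat prescribed connectivity states. For $r=t=2$, we determine the worst-case function-compression capacity of every state, and a function of the same form attains it. For fixed $r$ and $t$, every function that depends on all sources has asymptotically the capacity of a single sum, provided that the number of encoders shared by any two sources is negligible compared with the minimum number covering a source.

## I. Introduction

A satellite hears only the transmitters in its coverage area, and its downlink is the scarce resource. Guang, Sun and Zhang [1] modeled computation in such a system by sources, encoders that each observe some of the sources, and one decoder that wants a vector-linear function. They found the function-compression capacity of every model with three sources and at most three encoders.

One pair of their results is unexpected. Let each of the three pairs of sources be covered by its own encoder. The function $(x_1+x_3,\,x_2+x_3)$, whose matrix has rows in general position, requires rate $2/3$ per encoder. The simpler function $(x_1+x_2,\,x_3)$ requires rate $3/4$. This suggests the following question.

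> Among all vector-linear functions of rank $r$, which is the hardest to compress when every encoder covers at most $t$ sources?

Counting parameters points to a generic function, since its $rs$ coefficients must be produced by sparse encoders. We show that this reasoning fails once several instances are coded together. No function needs a larger total rate than
$$\Big((x_i)_{i\in J},\ \sum_{i\notin J}x_i\Big),\qquad |J|=r-1, \tag{1}$$
the direct generalization of $(x_1+x_2,\,x_3)$.

### A. Related Works

The model of [1] is a case of network function computation, for which cut-set bounds were developed in [2], [3]. Xu and Ge [4] gave a variational description of its linear capacity, and determined the capacity in several regimes for MDS functions and cyclic connectivity. Sun [5] allowed general linear observations and showed that the capacity can depend on a cross-ratio. Random linear functions were studied for cyclic assignments with stragglers in [6], and for arbitrary assignments in [7].

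The closest work is by Namboodiri, Peter, Malak and Elia [8]. They minimize the worst-case total rate under the same coverage constraint, but only over linear one-shot codes, that is, without subpacketization. They achieve
$$\min\Big\{s,\ r\Big\lceil \frac{s}{r+t-1}\Big\rceil\Big\},$$
and prove that this is within a factor of three of the optimum in that class when the field size is at least $es/t$. We remove both restrictions and find the optimum exactly. To our knowledge, even its order $r+s/t$ was not known. For $s=10^4$ and $r=t=100$, linear one-shot codes need total rate above $5000$ for almost every function over a large field, while our code needs $198.01$.

Our constructions borrow from coded caching and distributed storage. Indexing symbols by subsets is due to Maddah-Ali and Niesen [9], and Section VI adapts their random placement [10]. Signed versions of the subset construction appear in linear function retrieval [11]. Exterior algebra has been used to build regenerating codes [12], [13]. Our converse extends the $3/4$ bound of [1].

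### B. Contributions and Organization of the Paper

- Section II recalls the model and defines the total rate under a coverage constraint. Section III gives two lower bounds and a criterion for the existence of a linear code.
- Section IV determines the worst-case total rate for all $s,r,t$ and all finite fields. This also determines the total rate of every function that depends on all sources within a factor of $2$, and that of every MDS function within a factor of $4/3$. We then show that the largest gain over linear one-shot codes has order $\sqrt s$, and extend the inequality $2/3<3/4$ to general parameters.
- Section V determines the worst-case capacity over rank-two functions for every connectivity state of coverage at most two.
- Section VI bounds the capacity for arbitrary functions and states of bounded coverage. For fixed rank, the bounds meet asymptotically when the overlaps between sources are relatively small.
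- Section VII lists the questions that remain open.

## II. Distributed Source Coding with Bounded Coverage

### A. Model

We use the model $(s,m,\Omega,T)$ of [1], with sources indexed by $[s]=\{1,\dots,s\}$ and encoders by $[m]$. The *connectivity state* $\Omega$ specifies the set $\Theta_j$ of sources covered by encoder $j$. Equivalently, it specifies the nonempty set $\Gamma_i$ of encoders that cover source $i$. Put $\Gamma_I=\bigcup_{i\in I}\Gamma_i$. The *coverage* of $\Omega$ is $\max_j|\Theta_j|$.

A *target* of rank $r$ is a matrix $T\in\mathbb F_q^{s\times r}$ of rank $r$ with no zero row. We write $T[i]$ for its $i$th row and $T[I]$ for the submatrix with rows in $I$. A target is *MDS* if every $r$ of its rows are independent. For a proper subset $J$ of $[s]$, let $T_J^*$ be the target of the function (1). It has rank $|J|+1$.

In a *$k$-shot code*, source $i$ holds a column vector $\boldsymbol x_i\in\mathbb F_q^k$. Encoder $j$ sends $n_j$ symbols of $\mathbb F_q$, which may be arbitrary functions of $(\boldsymbol x_i:i\in\Theta_j)$. The code is *admissible* if, for all source messages, the transmitted symbols determine the $k\times r$ matrix
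$$\boldsymbol x_S\,T=\sum_{i=1}^s\boldsymbol x_i\,T[i].$$
Encoder $j$ has rate $R_j=n_j/k$. The *function-compression capacity* $\mathcal C(s,m,\Omega,T)$ is the infimum of $\max_jR_j$ over admissible codes. It is a cost, so a larger value means a harder target.

### B. Total Rate

For $1\le t\le s$, define
$$D_t(T)=\inf\big\{m\cdot\mathcal C(s,m,\Omega,T):\ m\ge1,\ \Omega\text{ has coverage at most }t\big\}.$$
An encoder that sends $n_j$ symbols can be replaced by $n_j$ encoders that cover the same sources and send one symbol each. Hence $D_t(T)$ is also the infimum of the *total rate* $\sum_jR_j$ over admissible codes of coverage at most $t$.

Let $D_t^{(1)}(T)$ be the least total rate of a linear one-shot code of coverage at most $t$. This is the least $n$ such that $T=BG$, where $B$ is an $s\times n$ matrix with at most $t$ nonzero entries per column. It is the quantity studied in [8]. Time-sharing among linear one-shot codes cannot go below $D^{(1)}_t(T)$. All the explicit codes in [1] are of this time-sharing type.

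## III. Preparatory Results

### A. Two Lower Bounds

The first bound is the usual cut-set bound [2].

**Lemma 1.** *For every admissible code and every $I\subseteq[s]$,*
$$\sum_{j\in\Gamma_I}R_j\ge \operatorname{Rank}(T[I]).$$

*Proof.* Set the sources outside $I$ to zero. The function still takes $q^{k\operatorname{Rank}(T[I])}$ values, and only the encoders in $\Gamma_I$ can distinguish them. ∎

The second bound is specific to $T^*_J$. It says that rate spent on the sources in $J$ is unavailable for the sum.

**Lemma 2.** *Let $C\subseteq[s]\setminus J$ and $\theta\ge0$. Put*
$$w_j=\begin{cases}\max\{\theta,\ |\Theta_j\cap C|\},& j\in\Gamma_J,\\ |\Theta_j\cap C|,& j\notin\Gamma_J.\end{cases}$$
*Every admissible code for $(s,m,\Omega,T^*_J)$ satisfies*
$$\sum_{j=1}^m w_jR_j\ge\theta|J|+|C|.$$

*Proof.* Let the source messages $X_1,\dots,X_s$ be independent and uniform, and let $Y_j$ be the message of encoder $j$. Take logarithms to base $q$. Number the encoders so that those outside $\Gamma_J$ come first, and put
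$$a_j=H(Y_j\mid Y_{<j},X_J),\qquad b_j=I(Y_j;X_J\mid Y_{<j}).$$
Both are nonnegative, and $a_j+b_j=H(Y_j\mid Y_{<j})\le n_j$.

If $j\notin\Gamma_J$, then $(Y_1,\dots,Y_j)$ is independent of $X_J$, so $b_j=0$. Since the decoder recovers $X_J$,
$$\sum_{j\in\Gamma_J}b_j=I(Y_1,\dots,Y_m;X_J)=k|J|. \tag{2}$$

Now let $i\in C$, and let $X_{-i}$ denote all source messages except $X_i$. The transmitted messages and $X_{-i}$ determine $X_i$. Moreover, $X_{-i}$ contains $X_J$ and determines $Y_j$ for every $j\notin\Gamma_i$. Hence
$$k\le H(Y_1,\dots,Y_m\mid X_{-i})=\sum_{j\in\Gamma_i}H(Y_j\mid Y_{<j},X_{-i})\le\sum_{j\in\Gamma_i}a_j. \tag{3}$$

Multiply (2) by $\theta$ and add (3) for all $i\in C$. This gives
$$k\big(\theta|J|+|C|\big)\le\sum_{j\in\Gamma_J}\theta b_j+\sum_{j=1}^m|\Theta_j\cap C|\,a_j\le\sum_{j=1}^m w_jn_j.\qquad∎$$

### B. Linear Codes from Subspaces

Let $\mathbb K$ be a finite extension of $\mathbb F_q$. For a space $N$ of columns in $\mathbb K^k$ and a row $a\in\mathbb K^r$, put $N\otimes a=\{\boldsymbol xa:\boldsymbol x\in N\}$. Let $N\otimes\mathbb K^r$ be the space of $k\times r$ matrices whose columns lie in $N$. The next lemma is the column-space form of the matrix factorizations used in [4], [8].

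**Lemma 3.** *Suppose that subspaces $U_1,\dots,U_m\subseteq\mathbb K^{k\times r}$ satisfy*
$$\mathbb K^k\otimes T[i]\subseteq\sum_{j\in\Gamma_i}U_j\qquad\text{for all }i\in[s]. \tag{4}$$
*Then $(s,m,\Omega,T)$ has an admissible $\mathbb F_q$-linear code with rates $R_j=\dim(U_j)/k$.*

*Proof.* By (4), there are linear maps $g_{ij}:\mathbb K^k\to U_j$ such that $\boldsymbol xT[i]=\sum_{j\in\Gamma_i}g_{ij}(\boldsymbol x)$ for all $\boldsymbol x$. Encoder $j$ sends $\sum_{i\in\Theta_j}g_{ij}(\boldsymbol x_i)\in U_j$, and the decoder adds the messages.

Identify $\mathbb K$ with $\mathbb F_q^d$. The entries of $T$ lie in $\mathbb F_q$, so they act coordinatewise. Thus the code is a $dk$-shot code over $\mathbb F_q$ with the same rates. ∎

## IV. A Hardest Target for the Total Rate

Throughout this section, put
$$D^*=\max\Big\{r,\ r-1+\frac{s-r+1}{t}\Big\}.$$

**Theorem 1.** *Let $1\le r\le s$ and $1\le t\le s$. Over every finite field, every target $T$ of rank $r$ satisfies $D_t(T)\le D^*$. Equality holds for $T=T^*_J$ with $|J|=r-1$.*

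### A. An Intuitive Example

Take $s=4$ and $r=t=2$. Call the sources $x_1,x_2,z_1,z_2$, and let the decoder want
$$y_\ell=x_\ell+p_{1\ell}z_1+p_{2\ell}z_2,\qquad \ell=1,2.$$
If the target is MDS, every nonzero combination of $y_1$ and $y_2$ involves at least three sources. A linear one-shot code of coverage two therefore needs at least three symbols.

Now use two shots, marked by a second subscript. An encoder that covers $x_\ell$ and $z_1$ would like to send $y_{\ell,1}$, but it lacks $z_{2,1}$. It substitutes the symbol $z_{1,2}$ from the other shot. An encoder that covers $x_\ell$ and $z_2$ makes the opposite substitution. They send
$$w_{\ell,1}=x_{\ell,1}+p_{1\ell}z_{1,1}+p_{2\ell}z_{1,2},\qquad w_{\ell,2}=x_{\ell,2}+p_{1\ell}z_{2,1}+p_{2\ell}z_{2,2}.$$
The single further symbol $w=z_{1,2}-z_{2,1}$ corrects all four substitutions:
$$y_{\ell,1}=w_{\ell,1}-p_{2\ell}\,w,\qquad y_{\ell,2}=w_{\ell,2}+p_{1\ell}\,w.$$
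The total rate is $5/2=D^*$. The saving arises because $w$ does not depend on the coefficients, so all outputs share it.

### B. Characterization of the Worst-Case Total Rate

Let $1\le t\le s-r+1$, and let $I$ be a set of $r$ sources. Let $\Omega_{I,t}$ be the state with one encoder for each $t$-subset of $[s]$ that contains at most one element of $I$. The number of encoders is
$$m=\binom{s-r}{t}+r\binom{s-r}{t-1}. \tag{5}$$

**Theorem 2.** *If $1\le t\le s-r+1$ and $T[I]$ is invertible, then*
$$\mathcal C(s,m,\Omega_{I,t},T)=\binom{s-r}{t-1}^{-1}.$$
*The capacity is attained by a linear code in which every encoder sends one symbol.*

*Proof.* Each source in $I$ is covered by exactly $\binom{s-r}{t-1}$ encoders, so Lemma 1 gives the lower bound.

For the code, number the sources so that $I=[r]$, and put $c=s-r$. Multiplying $T$ on the right by an invertible matrix does not affect admissibility, so we may assume that $T[I]$ is the identity. Write $\boldsymbol z_a=\boldsymbol x_{r+a}$ for $a\in[c]$. The decoder wants
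$$\boldsymbol y_\ell=\boldsymbol x_\ell+\sum_{a=1}^cp_{a\ell}\,\boldsymbol z_a,\qquad\ell\in[r],$$
where $p_{a\ell}$ is entry $\ell$ of $T[r+a]$.

Consider the exterior algebra over $\mathbb F_q$ on generators $\xi_1,\dots,\xi_c$. Its part $\Lambda^u$ of degree $u$ has the basis $\xi_A=\xi_{a_1}\wedge\dots\wedge\xi_{a_u}$, where $A=\{a_1<\dots<a_u\}\subseteq[c]$. For $\ell\in[r]$, define the contraction
$$\partial_\ell\,\xi_A=\sum_{v=1}^u(-1)^{v-1}p_{a_v\ell}\ \xi_{A\setminus\{a_v\}},$$
which is zero on $\Lambda^0$. Contraction is an antiderivation, so in every characteristic
$$\partial_\ell(\xi_a\wedge z)+\xi_a\wedge\partial_\ell z=p_{a\ell}\,z\qquad\text{for all }z. \tag{6}$$

Take $k=\binom c{t-1}$, and regard each source message as an element of $\Lambda^{t-1}$. The encoders transmit the coordinates of
$$\boldsymbol w=\sum_{a=1}^c\xi_a\wedge\boldsymbol z_a\in\Lambda^t,\qquad \boldsymbol w_\ell=\boldsymbol x_\ell+\sum_{a=1}^c\xi_a\wedge\partial_\ell\boldsymbol z_a\in\Lambda^{t-1}\quad(\ell\in[r]).$$

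*Encoding.* A product $\xi_a\wedge z$ has nonzero coordinates only at sets that contain $a$. Hence the coordinate of $\boldsymbol w$ at a $t$-set $B$ depends only on the $\boldsymbol z_a$ with $a\in B$. The coordinate of $\boldsymbol w_\ell$ at a $(t-1)$-set $A$ depends only on $\boldsymbol x_\ell$ and the $\boldsymbol z_a$ with $a\in A$. These are exactly the coverage sets of $\Omega_{I,t}$, so each encoder sends one coordinate.

*Decoding.* By (6),
$$\boldsymbol w_\ell+\partial_\ell\boldsymbol w=\boldsymbol x_\ell+\sum_{a=1}^c\big(\xi_a\wedge\partial_\ell\boldsymbol z_a+\partial_\ell(\xi_a\wedge\boldsymbol z_a)\big)=\boldsymbol y_\ell.$$
Thus the code is admissible, and every encoder has rate $1/k$. ∎

*Proof of Theorem 1.* If $t\le s-r+1$, then Theorem 2 and (5) give
$$D_t(T)\le r+\binom{s-r}{t}\Big/\binom{s-r}{t-1}=r+\frac{s-r-t+1}{t}=D^*.$$
If $t>s-r+1$, the code of coverage $s-r+1$ has total rate $r=D^*$.

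For the converse, take any admissible code for $T^*_J$ of coverage at most $t$. Apply Lemma 2 with $\theta=t$ and $C=[s]\setminus J$. Every weight is at most $t$, so
$$t\sum_jR_j\ge t(r-1)+(s-r+1).$$
Lemma 1 also gives $\sum_jR_j\ge r$. Hence $D_t(T^*_J)\ge D^*$. ∎

*Remark.* For $2\le t\le s-r+1$, the correct order can also be obtained by transposing the caching scheme of [9]. Index the unit vectors $\boldsymbol e_A$ of $\mathbb F_q^k$ by the $(t-1)$-subsets of $[s]$. In Lemma 3, give the space $\langle\boldsymbol e_A\rangle\otimes\mathbb F_q^r$ to an encoder covering $A$. Give the span of $\sum_{i\in B}\boldsymbol e_{B\setminus\{i\}}T[i]$ to an encoder covering the $t$-set $B$. The total rate is $r+(s-t+1)/t$, which exceeds $D^*$ by $r/t$.

### C. Three Consequences

First, every target has a total rate close to the worst case.

**Corollary 1.** *Every target $T$ of rank $r$ satisfies*
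$$\tfrac12D^*\le\max\{r,\ s/t\}\le D_t(T)\le D^*.$$
*If $T$ is MDS, then $D_t(T)\ge\frac34D^*$.*

*Proof.* Lemma 1 with $I=[s]$ gives $\sum_jR_j\ge r$. Adding Lemma 1 over all singletons gives $t\sum_jR_j\ge s$. Since $D^*\le r+s/t$, the first claim follows.

Let $T$ be MDS. If $t\ge s-r+1$, then $D_t(T)=r=D^*$. Otherwise put $x=rt/(s-r-t+1)$, so that $D^*=r(1+1/x)$. A uniformly random $r$-set $I$ misses a given $\Theta_j$ with probability at least
$$\binom{s-r}{t}\Big/\binom st=\prod_{u=0}^{t-1}\Big(1+\frac r{s-r-u}\Big)^{-1}\ge e^{-x}.$$
Averaging Lemma 1 over $I$ gives $(1-e^{-x})\sum_jR_j\ge r$. Therefore
$$\frac{D^*}{D_t(T)}\le g(x),\qquad\text{where } g(x)=\Big(1+\frac1x\Big)(1-e^{-x}).$$
The function $g$ tends to $1$ as $x\to0$ and as $x\to\infty$. At a stationary point, $e^x=1+x+x^2$, and then $g(x)=1+x/(1+x+x^2)\le4/3$. ∎

Second, we find the order of the largest gain from coding across shots. The one-shot lower bound used here is the parameter count of [8], repeated in the form we need.

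**Corollary 2.** *Every target satisfies $D^{(1)}_t(T)\le\sqrt{2s}\,D_t(T)$. If $s$ is a fixed square and $r=t=\sqrt s$, then, as $q\to\infty$, all but a fraction $O(1/q)$ of the targets of rank $r$ satisfy*
$$D^{(1)}_t(T)>\frac{\sqrt s}{4}\,D_t(T).$$

*Proof.* Sending all sources gives $D^{(1)}_t(T)\le s$. Splitting the sources into groups of size at most $t$, and sending $r$ partial sums per group, gives $D_t^{(1)}(T)\le r\lceil s/t\rceil\le2rs/t$. By Corollary 1, the ratio $D_t^{(1)}(T)/D_t(T)$ is at most $\min\{s/r,\,2r\}\le\sqrt{2s}$.

Next, let $n$ be the largest integer with $n(r+t-1)<rs$. If $D^{(1)}_t(T)\le n$, then $T=BG$, where $B$ has $n$ columns of weight at most $t$. We may assume that each column is nonzero and has first nonzero entry $1$. There are at most $2\binom stq^{t-1}$ such columns. The number of products $BG$ is therefore at most
$$\Big(2\binom st\Big)^nq^{\,n(r+t-1)}=O(q^{rs-1}).$$
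There are $(1-O(1/q))\,q^{rs}$ targets. Hence all but a fraction $O(1/q)$ of them satisfy
$$D^{(1)}_t(T)\ge\frac{rs}{r+t-1}. \tag{7}$$
For $r=t=\sqrt s$, the right side exceeds $s/2$, while $D^*<2\sqrt s$. ∎

Third, we return to the comparison in the Introduction. Let $\Omega^{\mathrm{all}}_t$ be the state with one encoder for every $t$-subset of $[s]$.

**Corollary 3.** *Let $r\ge2$, $b=s-r+1$, $2\le t\le b$ and $m=\binom st$. For every MDS target $T$ of rank $r$ and every $J$ of size $r-1$,*
$$\mathcal C(s,m,\Omega^{\mathrm{all}}_t,T)\ \le\ \frac{D^*}{m}\ <\ \frac{(t-1)(r-1)+b}{(t-1)m+\binom bt}\ \le\ \mathcal C(s,m,\Omega^{\mathrm{all}}_t,T^*_J).$$

*Proof.* For an MDS target, Theorem 2 applies to every $r$-set $I$. Use each of these codes once. The total rate is $D^*$, and by symmetry all encoders carry the same load. This proves the first inequality. The last inequality is Lemma 2 with $\theta=t-1$ and $C=[s]\setminus J$.

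After clearing denominators, the middle inequality becomes $bm>(t(r-1)+b)\binom bt$. It holds because
$$\binom st\Big/\binom bt\ge\Big(1+\frac{r-1}b\Big)^t>1+\frac{t(r-1)}b.\qquad∎$$

For $(s,r,t)=(3,2,2)$, the two middle quantities are the values $2/3$ and $3/4$ of [1].

## V. Worst-Case Capacity Characterization for Coverage Two and Rank Two

In Theorem 1, the connectivity state may be chosen to suit the target. We now prescribe the state. For $r=t=2$, a target of the form (1) remains the hardest, whatever the numbers of sources and encoders.

**Theorem 3.** *Let $s\ge2$, and let $\Omega$ be any state of coverage at most two. Over every finite field,*
$$\max_{\operatorname{Rank}(T)=2}\mathcal C(s,m,\Omega,T)=\max_{h\in[s]}\ \max_{C\subseteq[s]\setminus\{h\}}\ \frac{1+|C|}{|\Gamma_h|+\sum_{i\in C}|\Gamma_i\setminus\Gamma_h|}. \tag{8}$$
*The maximum on the left is attained by $T^*_{\{h\}}$ for some $h$.*

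We use Rado's theorem in its defect form [14], [15, Sec. 11.2]. For subspaces $W_1,\dots,W_N$ of a vector space, the largest dimension spanned by a choice of one vector from each is
$$\min_{E\subseteq[N]}\Big(\dim\sum_{u\in E}W_u+N-|E|\Big).$$

*Proof.* For the converse, apply Lemma 2 with $J=\{h\}$ and $\theta=1$. An encoder in $\Gamma_h$ covers at most one source of $C$, so its weight is $1$. The weights of the other encoders add up to $\sum_{i\in C}|\Gamma_i\setminus\Gamma_h|$. Hence $\mathcal C(s,m,\Omega,T^*_{\{h\}})$ is at least the inner maximum in (8).

For achievability, fix a target $T$ of rank two, and write the right side of (8) as $n/k$ with positive integers $n$ and $k$. Put $d_i=|\Gamma_i|$ and $\mu_{hi}=|\Gamma_h\cap\Gamma_i|$. Then
$$nd_h+\sum_{i\in C}(nd_i-k-n\mu_{hi})\ge k\qquad\text{for all }h\text{ and all }C\subseteq[s]\setminus\{h\}. \tag{9}$$

Call an encoder *private* if it covers one source, *parallel* if it covers two sources with proportional rows, and *mixed* otherwise. Let $d_i'$ be the number of mixed encoders in $\Gamma_i$, and put
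$$\nu_i=\min\{k,\ nd_i-k,\ nd_i'\}.$$
By (9) with $C=\emptyset$, each $\nu_i$ is nonnegative.

Work over an extension $\mathbb K$ of $\mathbb F_q$ with more than $2ks$ elements. Choose subspaces $N_i\subseteq\mathbb K^k$ such that
$$\dim\sum_{i\in C}N_i=\min\Big\{k,\ \sum_{i\in C}\nu_i\Big\}\qquad\text{for all }C\subseteq[s].$$
The spans of disjoint sets of columns of a Vandermonde matrix have this property. Define
$$L_i=\mathbb K^k\otimes T[i]+N_i\otimes\mathbb K^2,\qquad M_j=\bigcap_{i\in\Theta_j}L_i.$$
Then $\dim L_i=k+\nu_i$. For an encoder $j\in\Gamma_h$:

- if $j$ is private, then $M_j=L_h$;
- if $j$ is parallel, then $M_j\supseteq\mathbb K^k\otimes T[h]$;
- if $j$ is mixed and $\Theta_j=\{h,i\}$, then $M_j\supseteq(N_i\otimes T[h])\oplus(N_h\otimes T[i])$.

We claim that, for every $h$ and every $E\subseteq\Gamma_h$,
$$\dim\sum_{j\in E}M_j+n(d_h-|E|)\ge k+\nu_h. \tag{10}$$

**Case 1:** $E$ is empty. Then (10) follows from $\nu_h\le nd_h-k$.

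**Case 2:** $E$ contains a private encoder, or both a parallel and a mixed encoder. Then $\sum_{j\in E}M_j=L_h$.

**Case 3:** $E$ is nonempty and all its encoders are parallel. The left side of (10) is at least $k+nd_h'\ge k+\nu_h$.

**Case 4:** $E$ is nonempty and all its encoders are mixed. Let $C$ be the set of sources other than $h$ covered by $E$, and pick $i_0\in C$. The sum of the $M_j$ contains the direct sum of $(\sum_{i\in C}N_i)\otimes T[h]$ and $N_h\otimes T[i_0]$. Its dimension is therefore at least
$$\nu_h+\min\Big\{k,\ \sum_{i\in C}\nu_i\Big\}.$$
If $\sum_{i\in C}\nu_i\ge k$, then (10) holds. Otherwise each $i\in C$ has $\nu_i<k$. Since $d_i'\ge\mu_{hi}$, this gives $\nu_i\ge\min\{nd_i-k,\ n\mu_{hi}\}$. Also $|E|\le\sum_{i\in C}\mu_{hi}$, so
$$\sum_{i\in C}\nu_i+n(d_h-|E|)\ge nd_h+\sum_{i\in C}\min\{nd_i-k-n\mu_{hi},\ 0\}\ge k.$$
The last step is (9), applied to the elements of $C$ whose terms are negative. This proves (10).

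We now choose $n$ vectors from each $M_j$. For a fixed $h$, apply Rado's theorem to $n$ copies of each $M_j$ with $j\in\Gamma_h$. The minimum there is attained by taking all or none of the copies of each space. So (10) shows that some choice of these vectors spans $L_h$.

Thus some minor of order $k+\nu_h\le2k$ is a nonzero polynomial in the coordinates of the chosen vectors, and its nonvanishing implies that they span $L_h$. The product of these $s$ polynomials has degree at most $2ks<|\mathbb K|$. Hence one choice works for every $h$ simultaneously.

Let $U_j$ be the span of the vectors chosen from $M_j$. Then $\dim U_j\le n$, and $\sum_{j\in\Gamma_h}U_j=L_h\supseteq\mathbb K^k\otimes T[h]$ for all $h$. Lemma 3 gives $\mathcal C(s,m,\Omega,T)\le n/k$. ∎

## VI. Capacity for Connectivity States with Small Overlaps

Let $\delta=\min_i|\Gamma_i|$. The capacity for the sum of all sources is $1/\delta$ [1, Theorem 1]. We show that a target of any fixed rank costs almost the same when the coverage is bounded and any two sources share relatively few encoders.

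**Theorem 4.** *Let $\Omega$ have coverage at most $t$, where $t\ge2$. Suppose that $|\Gamma_i\cap\Gamma_{i'}|\le\mu$ for all $i\ne i'$, where $1\le\mu\le\delta$. Over every finite field, every target $T$ of rank $r$ satisfies*
$$\frac1\delta\le\mathcal C(s,m,\Omega,T)\le\frac1\delta\left(1+t^2\Big(\frac{r^{t-1}\mu}{\delta}\Big)^{1/(t+1)}\right).$$

*Proof.* The lower bound is Lemma 1. For the upper bound, we ignore some connections and assume that $|\Gamma_i|=\delta$ for all $i$. Enlarge each $\Theta_j$ to a $t$-set $\overline\Theta_j$ by adding dummy elements that belong to no other such set.

*Step 1: assigning shots to encoders.* Fix a rational $p\in(0,1]$. Let the random set $A$ contain each source and each dummy independently with probability $p$. Call $j\in\Gamma_i$ *ready for $i$* if $\overline\Theta_j\setminus\{i\}\subseteq A$. Let $Z_i$ be the number of encoders ready for $i$. Its mean is $\lambda=\delta p^{t-1}$.

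For each $j\in\Gamma_i$, at most $(t-1)\mu$ encoders $j'\in\Gamma_i$, including $j$ itself, satisfy $\overline\Theta_j\cap\overline\Theta_{j'}\ne\{i\}$. Each such pair contributes at most $p^{t-1}$ to the variance of $Z_i$, and the other pairs contribute zero. Hence $\operatorname{Var}Z_i\le(t-1)\mu\lambda$.

Given $A$, source $i$ selects at most one encoder. Each encoder ready for $i$ is selected with probability $1/\max\{Z_i,\lambda\}$. Then
$$\Pr(i\text{ selects }j)\le\frac{p^{t-1}}\lambda=\frac1\delta,$$
and
$$\Pr(i\text{ selects no encoder})=\mathbb E\Big(1-\frac{Z_i}\lambda\Big)^+=\frac{\mathbb E|Z_i-\lambda|}{2\lambda}\le\varepsilon,\qquad\text{where }\varepsilon=\frac12\sqrt{\frac{(t-1)\mu}\lambda}.$$

All probabilities in this experiment are rational. We can therefore realize it on the uniform sample space $[k]$, for arbitrarily large $k$, and use the outcomes as shots. Let $A(\omega)$ be the value of $A$ at shot $\omega$. Let $B_{ij}$ be the set of shots at which $i$ selects $j$, so that $|B_{ij}|\le k/\delta$.

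*Step 2: the subspaces.* Let $\boldsymbol e_\omega$ denote the unit vectors of $\mathbb F_q^k$. To each source $i$, attach

- a basis of $\langle\boldsymbol e_\omega\rangle\otimes\mathbb F_q^r$ for every $\omega$ with $i\in A(\omega)$;
- the matrix $\boldsymbol e_\omega T[i]$ for every $\omega$ at which $i$ selects no encoder.

These are at most $(rp+\varepsilon)k$ matrices. Distribute them as evenly as possible among the encoders in $\Gamma_i$.

In addition, for each integer $u$ with $1\le u\le k/\delta$, give encoder $j$ the matrix
$$\sum_{i\in\Theta_j:\ |B_{ij}|\ge u}\boldsymbol e_{\omega(i,j,u)}\,T[i], \tag{11}$$
where $\omega(i,j,u)$ is the $u$th element of $B_{ij}$. Let $U_j$ be the span of all matrices given to encoder $j$. Then
$$\dim U_j\le\frac k\delta+t\Big\lceil\frac{(rp+\varepsilon)k}\delta\Big\rceil.$$

*Step 3: verification of (4).* Fix a source $i$ and a shot $\omega$. We show that $\boldsymbol e_\omega T[i]\in\sum_{j\in\Gamma_i}U_j$. If $i$ selects no encoder at $\omega$, this holds by construction.

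Otherwise $\omega=\omega(i,j,u)$ for some $j\in\Gamma_i$ and some $u$, so $\boldsymbol e_\omega T[i]$ is one term of (11). Every other term has the form $\boldsymbol e_{\omega'}T[i']$, where $i'\ne i$ and $j$ is ready for $i'$ at $\omega'$. Readiness implies $i\in A(\omega')$, so that term lies in the span of the matrices attached to $i$. Subtracting these terms from (11) leaves $\boldsymbol e_\omega T[i]$.

*Step 4: the rate.* Apply Lemma 3 and let $k\to\infty$. This gives
$$\delta\,\mathcal C(s,m,\Omega,T)\le1+t(rp+\varepsilon).$$
By continuity, the bound holds for all real $p\in(0,1]$. Take $p=(\mu/(\delta r^2))^{1/(t+1)}$. Then
$$rp=\Big(\frac{r^{t-1}\mu}\delta\Big)^{1/(t+1)},\qquad\varepsilon=\tfrac12\sqrt{t-1}\;rp.$$
The theorem follows from $1+\frac12\sqrt{t-1}\le t$. ∎

When all sources are covered equally often, the overlap condition is also necessary.

**Corollary 4.** *Fix $r,t\ge2$. Consider a sequence of states of coverage at most $t$, each with at least $r$ sources and with $|\Gamma_i|=\delta$ for all $i$. Let $\mu=\max_{i\ne i'}|\Gamma_i\cap\Gamma_{i'}|$. Then*
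$$\max_{\operatorname{Rank}(T)=r}\delta\,\mathcal C(s,m,\Omega,T)\to1\quad\text{if and only if}\quad\mu/\delta\to0.$$

*Proof.* If $\mu=0$, every source has its own encoders, and the capacity is $1/\delta$. If $\mu\ge1$, Theorem 4 applies. This proves sufficiency.

For necessity, take two sources that share $\mu$ encoders, and a target in which their rows are independent. Lemma 1 gives $\delta\,\mathcal C(s,m,\Omega,T)\ge2/(2-\mu/\delta)$. ∎

Time-sharing among linear one-shot codes cannot give this result. If every encoder covers exactly $t$ sources and every source has $\delta$ encoders, then $m=s\delta/t$. By (7), for almost every target over a sufficiently large field, such codes have maximum rate at least $\frac{rt}{r+t-1}\cdot\frac1\delta$.

## VII. Conclusion

Under a coverage constraint, no vector-linear function of rank $r$ needs a larger total rate than $r-1$ individual sources together with the sum of the others. A function of this form is also the hardest on every prescribed connectivity state when $r=t=2$. The much higher cost of generic functions under linear one-shot coding disappears when shots are coded together.

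Three questions remain open.

1. Our optimal code uses $\binom{s-r}{t-1}$ shots and the number of encoders in (5). Both are polynomial in $s$ for fixed $t$, but can be exponential in general. We do not know how far they can be reduced.
2. Corollary 1 determines $D_t(T)$ for an individual target only up to a constant factor. Its exact value for general MDS targets is open.
3. We do not know whether a target of the form (1) is the hardest on every prescribed state of coverage two when $r\ge3$.

## References

[1] X. Guang, X. Sun, and R. Zhang, "Distributed source coding for compressing vector-linear functions," arXiv:2508.02996, 2025.

[2] R. Appuswamy, M. Franceschetti, N. Karamchandani, and K. Zeger, "Network coding for computing: Cut-set bounds," *IEEE Trans. Inf. Theory*, vol. 57, no. 2, 2011.

[3] X. Guang, R. W. Yeung, S. Yang, and C. Li, "Improved upper bound on the network function computing capacity," *IEEE Trans. Inf. Theory*, vol. 65, no. 6, 2019.

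[4] M. Xu and G. Ge, "Linear network codes for vector-linear network function computation over three-layer networks," arXiv:2608.01566, 2026.

[5] H. Sun, "Capacity meets the four subspace problem: Distributed linear computation and the cross-ratio," arXiv:2610.42023, 2026.

[6] K. Wan, H. Sun, M. Ji, and G. Caire, "Distributed linearly separable computation," arXiv:2007.00345, 2020.

[7] Z. Zhang, K. Wan, M. Cheng, S. Shao, and G. Caire, "Distributed linearly separable computation with arbitrary heterogeneous data assignment," arXiv:2601.10177, 2026.

[8] K. K. K. Namboodiri, E. Peter, D. Malak, and P. Elia, "Fundamental limits of distributed computing for linearly separable functions," arXiv:2509.23447, 2025.

[9] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[10] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, vol. 23, no. 4, 2015.

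[11] K. Wan, H. Sun, M. Ji, D. Tuninetti, and G. Caire, "On optimal load-memory tradeoff of cache-aided scalar linear function retrieval," arXiv:2001.03577, 2020.

[12] M. Elyasi and S. Mohajer, "Determinant coding: A novel framework for exact-repair regenerating codes," *IEEE Trans. Inf. Theory*, vol. 62, no. 12, 2016.

[13] I. Duursma, X. Li, and H.-P. Wang, "Multilinear algebra for distributed storage," *SIAM J. Appl. Algebra Geom.*, vol. 5, no. 3, 2021.

[14] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942.

[15] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011.
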